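\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pool}{\mathrm{Pool}}

\begin{document}

\title{\bf One Split + One Random Projection:\\ Johnson--Lindenstrauss Accuracy at the Cost of Count-Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Count-sketch and its variant OPORP compress a vector $u$ with $\|u\|_0$ nonzeros into $k$ numbers in time $O(\|u\|_0+k)$, but they can fail completely with probability about $1/k$. A dense random projection fails with probability exponentially small in $k$, but it takes time $k\|u\|_0$. At any fixed accuracy, a sparse matrix can save only a constant factor. We show that a nonlinear map can have the first running time and the second failure probability.

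\vspace{0.1in}

\noindent The method, OSORP, splits the large coordinates into pieces, applies one count-sketch, clips the bins, and normalizes. For \emph{every} pair of vectors with cosine $\rho$, the inner product $\hat\rho$ of the two outputs satisfies
\[
\Pr\Big(|\hat\rho-\rho|>(1+\gamma)(1-\rho^2)\eps+O\big(\eps^2\log^2(1/\eps)\big)\Big)\le 12\,e^{-k\eps^2/2},
\]
where $\gamma>0$ is any constant. This matches dense Gaussian projections, including the leading constant. The number of bin updates is $\|u\|_0+e^{O(1/\sqrt{\gamma\eps})}k$. We prove three further results.
\begin{itemize}
\item The factor $e^{\Omega(1/\sqrt\eps)}$ is necessary for binning schemes that apply the same map to both vectors.
\item It disappears if queries and data use different maps. Time $O(\|u\|_0+k)$, with an absolute constant, then suffices for all $\eps$, in a dimension within $O(\log^3(1/\eps))$ of the optimum.
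\item For fixed $\eps$, Euclidean distances can be preserved to \emph{relative} error $\eps$, with any failure probability $\delta$, in time $O(\|u\|_0\log^2D+k)$ and dimension $k=O(\log(1/\delta)\log^4D)$. Here $D$ is the input dimension.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Let $u,v\in\R^D$ be nonzero vectors, with cosine and squared distance
\[
\rho=\frac{\langle u,v\rangle}{\|u\|\|v\|},\qquad d=\|u-v\|^2 .
\]
We want to compress each vector separately into $\R^k$ so that these quantities can be read from the compressed vectors. The estimate of $\rho$ should itself be an inner product, since retrieval indexes and linear learners work with inner products.

The OPORP scheme of \citet{li2023} does this with one update per nonzero coordinate. Their variance analysis puts it on a par with a dense Gaussian projection, whose normalized estimator has asymptotic variance $(1-\rho^2)^2/k$. The tails, however, are very different. Take $u=e_1$ and $v=e_2$. With probability $\frac1k\frac{D-k}{D-1}$ the two coordinates share a bin, and the estimated cosine is $\pm1$ instead of $0$. A search over many more than $k$ such vectors will return perfect false matches.

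This paper asks whether the cost of OPORP is compatible with the tails of a dense projection. That is, we want error $\eps$ with failure probability $\delta$ in the Johnson--Lindenstrauss (JL) dimension $k=O(\eps^{-2}\log(1/\delta))$, in time proportional to $\|u\|_0+k$. For $n$ points, $\delta=1/\mathrm{poly}(n)$ and $\eps\ge n^{-0.49}$, this dimension is optimal even for nonlinear maps \citep{larsen2017,alon2017}. The corresponding question for Jaccard similarity led to one permutation hashing \citep{li2012} and fast similarity sketching \citep{dahlgaard2017}.

For cosines the answer is yes, at every fixed $\eps$. In particular, $n$ vectors can be embedded in $O(\log n)$ dimensions, with all cosines preserved, in time proportional to the size of the input plus the size of the output. For distances with relative error the answer is yes up to powers of $\log D$.

\subsection{Count-Sketch and Sparse Projections}

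Count-sketch \citep{charikar2004} adds each coordinate, with a random sign, to one random bin. It concentrates well on vectors that have no large coordinates \citep{weinberger2009}. The exact tradeoff was found by \citet{freksen2018}: for fixed $\eps$ and the JL dimension, it asks for $\|u\|_\infty=O(\|u\|/\log(1/\delta))$. \citet{weinberger2009} and \citet{dasgupta2010} enforce flatness by cutting \emph{every} coordinate into many equal pieces. Our splitting step is a nonlinear version of theirs.

\citet{kane2014} obtain the JL guarantee with $O(\eps^{-1}\log(1/\delta))$ nonzeros per column. \citet{nelson2013} show that at the JL dimension this is optimal up to a factor $\log(1/\eps)$, even for preserving the cosines of the standard basis. For fixed $\eps$, then, a JL matrix has $\Omega(k)$ nonzeros per column.

\subsection{Fast Transforms and Nonlinear Sketches}

Fast JL transforms \citep{ailon2009,krahmer2011} take time about $D\log D$, however sparse the input is. Recent work in this direction includes \citet{chiclana2026} and, for cosines, \citet{smola2026}. \citet{fandina2023} prove an $\Omega(k\log k)$ time bound for a large class of linear algorithms. We recall from lectures of Nelson the question of whether a JL map can be applied in time $\|u\|_0+k$ up to logarithmic factors. To our knowledge no such map, linear or not, has been published.

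Sampling sketches \citep{daliri2024} are nonlinear and fast. They store coordinate indices, and their estimates are not inner products in $\R^k$. \citet{silwal2025} embed nonnegative sparse vectors by keeping the maximum in each bin, and we use a signed form of that idea in Section~\ref{sec:rel}. That section also uses expanders, as in \citet{berinde2008}, and resolves collisions over several rounds, as in \citet{berger2022}.

Our basic device is a rotation that turns slowly with the logarithm of a coordinate. It goes back to the spiral of \citet{john1961} and the maps of \citet{kalton1979}. Using different maps for queries and data is familiar from inner product search \citep{shrivastava2014}.

\subsection{OSORP versus Earlier Methods}

Table~\ref{tab} summarizes the comparison. In the first three new rows, the cost per nonzero depends on none of $\eps$, $\delta$ and $D$.

\begin{table}[h]
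\centering
\caption{Orders of growth for error $\eps$ and failure probability $\delta$. Here $L=\log(1/\delta)$ and $A=e^{O(1/\sqrt\eps)}$.\vspace{0.1in}}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Preserves & Dimension $k$ & Time\\
\midrule
Count-sketch, OPORP & distances & $\eps^{-2}/\delta$ & $\|u\|_0+k$\\
Dense projection & distances & $\eps^{-2}L$ & $k\|u\|_0$\\
Sparse JL & distances & $\eps^{-2}L$ & $\eps k\|u\|_0+k$\\
Fast JL & distances & $\eps^{-2}L\log^4D$ & $D\log D$\\
\midrule
Theorem~\ref{thm:main} & cosines & $\eps^{-2}L$ & $\|u\|_0+Ak$\\
Theorem~\ref{thm:two}(a) & cosines, two maps & $\eps^{-2}L$ & $\|u\|_0+\eps^{-O(1)}k$\\
Theorem~\ref{thm:two}(b) & cosines, two maps & $\eps^{-2}L\log^3(1/\eps)$ & $\|u\|_0+k$\\
Theorem~\ref{thm:jl} & distances & $\eps^{-2}L\log^4(AD)$ & $A\|u\|_0\log^2D+k$\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $D\ge2$, and a vector is given as the list of its nonzeros. Operations on real numbers, including elementary functions, have unit cost. Random bins and signs are fully independent. They are drawn in advance and looked up at unit cost, like the entries of a stored projection matrix. The constants $c$, $C$, $\eps_0$ and those in $O(\cdot)$ are absolute. We write $x=y\pm z$ for $|x-y|\le z$. To \emph{clip} a number at $T$ is to replace it by the nearest point of $[-T,T]$.

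\section{The Proposed Algorithm of OSORP}

The name stands for ``one split + one random projection''. Count-sketch has heavy tails because of large coordinates, and a unit vector has few of them. We can therefore afford to cut each large coordinate into many pieces and leave the small ones alone. The difficulty is that coordinate $i$ may be large in $u$ and small in $v$, while the product $u_iv_i$ must still be recovered. So the way a coordinate is cut has to change slowly with its size.

\subsection{The Procedure of OSORP}

Fix an integer $W\ge2$ and put $\eta=\pi/(2\ln W)$. Let $f_0,f_1,\dots$ be orthonormal. Define a curve of unit vectors by $\psi(t)=f_0$ for $0\le t\le1$ and
\begin{equation}\label{eq:psi}
\psi(W^{q+s})=\cos(\pi s/2)\,f_q+\sin(\pi s/2)\,f_{q+1},\qquad q=0,1,\dots,\quad 0\le s\le1 .
\end{equation}
Write $\psi_q(t)$ for the coefficient of $f_q$. The curve has speed at most $\eta$ in the variable $\ln t$, so $\|\psi(t)-\psi(t')\|\le\eta|\ln(t/t')|$.

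Given $k$ and $\eps$, set
\[
\nu=\eps^3/\sqrt k,\qquad T=3\ln(1/\eps).
\]
OSORP scales $u$ to unit norm and then performs four steps.
\begin{itemize}
\item \textbf{Split.} For each nonzero $u_i$, let $t_i=W|u_i|/\nu$. For each of the at most two levels $q$ with $\psi_q(t_i)\ne0$, create $W^{2q}$ pieces $j=(i,q,1),\dots,(i,q,W^{2q})$, each with value
\[
U_j=u_i\,\psi_q(t_i)\,W^{-q}.
\]
All other entries of $U$ are zero. A coordinate with $|u_i|\le\nu/W$ remains a single piece.
\item \textbf{Project.} Each piece $j$ has a uniform bin $h(j)\in[k]$ and a uniform sign $r_j$, shared by all data vectors. Compute $X_b=\sqrt k\sum_{j:h(j)=b}r_jU_j$ for $b\in[k]$.
\item \textbf{Clip.} Let $\bar X_b$ be $X_b$ clipped at $T$.
\item \textbf{Normalize.} Output $F(u)=\bar X/\|\bar X\|$, or a fixed unit vector if $\bar X=0$.
\end{itemize}
For a second vector $v$ we write $V,Y,\bar Y$ in place of $U,X,\bar X$. The estimator is
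\[
\hat\rho=\langle F(u),F(v)\rangle .
\]

Clipping is what makes pieces of order $1/\sqrt k$ small enough. Without it, about $\sqrt k$ such pieces in one bin would ruin the estimate. We would then need pieces of order $1/k$, and hence about $k^2$ of them.

\subsection{The Choice of $W$}

A larger $W$ makes the split more accurate and more expensive. The useful fact is that the error is quadratic in the speed $\eta$. Suppose that $a,a'$ are nonzero reals and that $\psi,\psi'$ are unit vectors with $\|\psi-\psi'\|\le\eta\big|\ln|a/a'|\big|$. Then
\begin{equation}\label{eq:spiral}
\|a\psi-a'\psi'\|^2=(a-a')^2+aa'\|\psi-\psi'\|^2,\qquad |aa'|\,\|\psi-\psi'\|^2\le\eta^2(|a|-|a'|)^2 .
\end{equation}
The identity follows by expanding the squares. The inequality is $t\le2\sinh(t/2)$ for $t=\big|\ln|a/a'|\big|$.

\begin{lemma}\label{lem:split}
For unit vectors $u,v$, the split vectors satisfy
\[
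\|U\|=1,\qquad \|U\|_\infty\le\nu,\qquad \|U\|_0\le\|u\|_0+2W^4/\nu^2,\qquad |\langle U,V\rangle-\rho|\le\eta^2(1-|\rho|).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:split}:} Identify $f_q$ with the flat unit vector on the $W^{2q}$ pieces of level $q$. The pieces of coordinate $i$ then form the vector $u_i\psi(t_i)$, which gives $\|U\|=1$. Level $q$ is used only if $t_i<W^{q+1}$, so its pieces have size at most $|u_i|W^{-q}\le\nu$. If $t_i>1$, coordinate $i$ has at most $2W^2t_i^2=2W^4u_i^2/\nu^2$ pieces, and we sum this over $i$. Finally, \eqref{eq:spiral} gives
\[
|\langle U,V\rangle-\rho|\le\frac{\eta^2}{2}\sum_i(|u_i|-|v_i|)^2\le\eta^2(1-|\rho|).
\]
\hfill$\square$

\section{Theoretical Analysis of OSORP}

\subsection{The Normalized Estimator}

We first show that on flat vectors the clipped count-sketch behaves like a Gaussian projection, even far in the tail.

\begin{lemma}\label{lem:flat}
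Let $0<\eps\le\eps_0$. Let $U,V$ be any unit vectors with $\|U\|_\infty,\|V\|_\infty\le\nu$, and put $\varrho=\langle U,V\rangle$. Let $\hat\varrho$ be their inner product after the last three steps of OSORP. With probability at least $1-12e^{-k\eps^2/2}$,
\[
|\hat\varrho-\varrho|\le(1-\varrho^2)\eps+C\eps^2\ln^2(1/\eps).
\]
\end{lemma}
\noindent\textbf{Proof of Lemma~\ref{lem:flat}:} See Appendix~\ref{app:flat}. \hfill$\square$

\begin{theorem}\label{thm:main}
Let $0<\eps\le\eps_0$, $0<\gamma\le1$ and $W=\lceil e^{\pi/(2\sqrt{\gamma\eps})}\rceil$. For all $D$, all $k$, and all nonzero $u,v\in\R^D$,
\[
\Pr\Big(|\hat\rho-\rho|>(1+\gamma)(1-\rho^2)\eps+C\eps^2\ln^2(1/\eps)\Big)\le12\,e^{-k\eps^2/2}.
\]
Computing $F(u)$ takes at most $\|u\|_0+e^{C/\sqrt{\gamma\eps}}k$ bin updates, and time of the same order.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} We have $\eta^2\le\gamma\eps$. Lemma~\ref{lem:split} gives $|\varrho-\rho|\le\gamma\eps(1-\rho^2)$, and hence $1-\varrho^2\le1-\rho^2+2\eps$. Now apply Lemma~\ref{lem:flat}. There is one update per piece, and there are at most $\|u\|_0+2W^4\eps^{-6}k$ pieces. \hfill$\square$

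\vspace{0.1in}

Thus $k=\lceil2\eps^{-2}\ln(12/\delta)\rceil$ bins suffice for failure probability $\delta$. For comparison, a normal variable with the variance $(1-\rho^2)^2/k$ of the dense estimator has the same exponent $k\eps^2/2$ at deviation $(1-\rho^2)\eps$. The gain from normalization that \citet{li2023} found in the variance therefore holds, for OSORP, in the tails and on every input. OSORP does not keep their factor $\frac{D-k}{D-1}$, which is close to $1$ when $D\gg k$.

\subsection{The Two-Tower Estimators}

The factor $e^{C/\sqrt{\gamma\eps}}$ multiplies only $k$, but it is large. In retrieval, queries and stored vectors may be encoded by different maps, or ``towers''. This freedom removes the exponential.

\begin{theorem}\label{thm:two}
Let $0<\eps,\delta<1/2$. There is a random pair of maps $F,G$ into $\R^k$ such that, for all nonzero $u,v\in\R^D$,
\[
\Pr\big(|\langle F(u),G(v)\rangle-\rho|>\eps\big)\le\delta .
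\]
The dimension and the time to apply either map to $u$ can be chosen in either of two ways:
\begin{itemize}
\item[(a)] $k=O(\eps^{-2}\log(1/\delta))$, with time $O(\|u\|_0)+\eps^{-O(1)}k$;
\item[(b)] $k=O(\eps^{-2}\log^3(1/\eps)\log(1/\delta))$, with time $O(\|u\|_0+k)$.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:two}:} See Appendix~\ref{app:two}. \hfill$\square$

\vspace{0.1in}

Both constructions spread a coordinate over a narrow range of levels on one side and a wider range on the other. The split then preserves $u_iv_i$ exactly, unless $|u_i|$ and $|v_i|$ differ by a factor of more than $1/\eps$. The products that it misses add up to only $O(\eps)$.

\subsection{The Price of Using a Single Map}

With a single map, the exponential cannot be removed by a better split or by better processing of the bins. We prove this in a model that limits only how much the map learns about each coordinate index.

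Say that a random map $F$ \emph{uses $\Lambda$ labels at sparsity $z$} if every outcome of its randomness comes with a labelling $\chi:[D]\to[\Lambda]$ with the following property. For $i_1<\dots<i_z$ and signs $\sigma_t$, the vector $F(z^{-1/2}\sum_t\sigma_te_{i_t})$ is determined by the sequence $(\sigma_t,\chi(i_t))_{t\le z}$.

\begin{theorem}\label{thm:lower}
Let $0<\delta\le\eps\le1/20$. Let $F$ be a random map from the unit sphere of $\R^D$ to the unit ball of a Euclidean space of any dimension, such that
\[
\Pr\big(|\langle F(u),F(v)\rangle-\langle u,v\rangle|>\eps\big)\le\delta\qquad\text{for all unit }u,v .
\]
Let $z=2^m$ for an integer $0\le m\le1/(17\sqrt\eps)$, and let $D\ge z\lceil1/\delta\rceil$. If $F$ uses $\Lambda$ labels at sparsity $z$, then $\Lambda\ge1/(500\delta)$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:lower}:} See Appendix~\ref{app:lower}. \hfill$\square$

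\vspace{0.1in}

Consider any \emph{binning scheme}: it cuts each coordinate into pieces according to its magnitude, adds the pieces with signs to $K$ bins, and outputs an arbitrary function of the bins. If magnitude $z^{-1/2}$ gets $s$ pieces, the scheme uses $(2K)^s$ labels. So $s\ge s_0:=\ln(1/(500\delta))/\ln(2K)$. Suppose the scheme always makes at most $\frac12s_0\|u\|_0+B$ updates. Taking the largest allowed $z$ gives
\[
B\ \ge\ \tfrac14\,2^{1/(17\sqrt\eps)}\,s_0 .
\]
For large $D$ and small $\delta$, the additive term in Theorem~\ref{thm:main} is therefore optimal among binning schemes, up to the constant in the exponent and a factor $\log K$. Theorem~\ref{thm:two} shows that two maps are exponentially cheaper in $1/\sqrt\eps$ than one.

\section{Distances with Relative Error}\label{sec:rel}

Theorem~\ref{thm:main} has a small additive error, so it says little about extremely close vectors. Splitting cannot help there, because $u$ and $v$ may both be flat while $u-v$ has two nonzeros. We replace the split by a deterministic map that moves all nonzeros to the front of the vector. Simply listing the nonzeros would destroy distances between vectors with different supports. The following theorem shows that the move can be made almost isometrically, for all sparsities at once.

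\begin{theorem}\label{thm:compact}
For $0<\eps<1/2$ there are $A=e^{O(1/\sqrt\eps)}$, $N\le AD\log D$, and a map $\mathcal C:\R^D\to\R^N$ such that
\[
\|\mathcal C(u)-\mathcal C(v)\|=(1\pm\eps)\|u-v\|\qquad\text{for all }u,v\in\R^D .
\]
The vector $\mathcal C(u)$ is supported on its first $A\|u\|_0\log D$ coordinates, and these can be computed in time $O(A\|u\|_0\log D)$.
\end{theorem}
\noindent\textbf{Proof of Theorem~\ref{thm:compact}:} See Appendix~\ref{app:compact}. \hfill$\square$

\vspace{0.1in}

After this step, a fast transform designed for dense vectors runs at the cost of the sparse input.

\begin{theorem}\label{thm:jl}
For $0<\eps,\delta<1/2$ there are $A=e^{O(1/\sqrt\eps)}$, $k=O(\eps^{-2}\log(1/\delta)\log^4(AD))$, and a random map $F:\R^D\to\R^k$ such that, for all $u,v\in\R^D$,
\[
\Pr\big(\|F(u)-F(v)\|=(1\pm\eps)\|u-v\|\big)\ge1-\delta .
\]
The time to compute $F(u)$ is $O(A\|u\|_0\log^2D+k)$.
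\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:jl}:} Take $\mathcal C$ with error $\eps/3$, and pad $N$ to a power of two. Put $t=\lceil40\log_2(4/\delta)\rceil$. We use two published facts.

First, if $t\le N$, there is a matrix $\Phi$, made of $k=O(\eps^{-2}t\log^4N)$ rescaled rows of the $N\times N$ Walsh--Hadamard matrix, with $\|\Phi y\|^2=(1\pm\eps/12)\|y\|^2$ for all $t$-sparse $y$ (\citealp{rudelson2008}; \citealp[Theorem 12.31]{foucart2013}). Second, for any such $\Phi$, any fixed $y$, and independent signs $r$, we have $\|\Phi\,\mathrm{diag}(r)y\|^2=(1\pm\eps/3)\|y\|^2$ with probability at least $1-\delta$ \citep{krahmer2011}. If $t>N$, we take all $N$ rows, and $\Phi$ is an isometry.

Let $F(u)=\Phi\,\mathrm{diag}(r)\,\mathcal C(u)$. The second fact, applied to $y=\mathcal C(u)-\mathcal C(v)$, gives the accuracy. If a vector is supported on its first $2^j$ coordinates, its Walsh--Hadamard transform has period $2^j$. So one transform of length $2^j$, followed by $k$ lookups, computes $F(u)$. Enlarging $A$ gives the stated time. \hfill$\square$

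\vspace{0.1in}

For fixed $\eps$, this is faster than sparse JL once $\log(1/\delta)\gg\log^2D$ and $\|u\|_0\gg\log^4D$. For example, let $\|u\|_0=\log(1/\delta)=\sqrt D$. Both sparse JL and fast JL then take time at least of order $D$, while Theorem~\ref{thm:jl} takes $O(\sqrt D\log^4D)$. A final dense projection reduces the dimension to $O(\eps^{-2}\log(1/\delta))$, at an additive cost $O(k^2)$.

\section{Conclusion}

One random projection, with one update for each small coordinate, is enough to estimate cosines with the tails of a dense Gaussian projection. It needs two nonlinear steps besides normalization: splitting the large coordinates and clipping the bins. A binning scheme with a single map must pay an additive overhead of the form $e^{\Theta(1/\sqrt\eps)}$, and two maps need not. With logarithmic losses, a nonlinear map also gives the full JL guarantee in nearly linear time.

These results are theoretical, and we have not optimized constants or run experiments. Since the maps are nonlinear, their outputs cannot be maintained under turnstile updates. Whether a \emph{linear} JL map can run in time $(\|u\|_0+k)\,\mathrm{polylog}\,D$ is not settled here.

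\appendix

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

We use the inequality of \citet{freedman1975}. If a martingale $S$ starts at $0$, has increments bounded by $B$, and has total conditional variance at most $\sigma^2$, then
\begin{equation}\label{eq:freedman}
\Pr\big(|S|>\sigma\sqrt{2t}+\tfrac23Bt\big)\le2e^{-t}.
\end{equation}

We may assume $k\eps^2\ge1$, since otherwise the claim is empty. Put $k_0=k-\lceil\eps^2k\rceil$. Reveal the bins in order, together with the signs of their pieces. Let $E_b$ denote expectation given bins $1,\dots,b-1$. Under this conditioning, each remaining piece falls in bin $b$ independently with probability $1/(k-b+1)$, and its sign is still uniform.

\paragraph{Conditional covariances.} Let $(c_j)$ be one of the sequences $(U_j^2)$, $(V_j^2)$, $(U_jV_j)$, and define
\[
M_b=\frac{k}{k-b+1}\sum_{j:h(j)\ge b}c_j .
\]
This equals $E_bX_b^2$, $E_bY_b^2$ or $E_bX_bY_b$, respectively. It is a martingale in $b$, with $M_1=1$, $1$ or $\varrho$. The variable $M_{k_0}$ is a sum of independent terms whose ranges have length at most $|c_j|/\eps^2$, and $\sum_jc_j^2\le\nu^2$. Hoeffding's bound on its moment generating function and Doob's maximal inequality give
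\[
\Pr\Big(\max_{b\le k_0}|M_b-M_1|>\eps^2\Big)\le2e^{-2\eps^8/\nu^2}=2e^{-2k\eps^2}.
\]
Call $b\le k_0$ \emph{regular} if $|M_b-M_1|\le\eps^2$ for all three sequences. This is determined by the earlier bins. With probability at least $1-6e^{-2k\eps^2}$, every $b\le k_0$ is regular.

\paragraph{One regular bin.} Conditionally, $(X_b,Y_b)$ is a sum of independent symmetric vectors whose entries are bounded by $\sqrt k\,\nu=\eps^3$, and both variances are at most $2$. Its fourth joint cumulants are therefore $O(\eps^6)$. Hence its moments of orders two and four are within $O(\eps^2)$ of those of a standard normal pair with correlation $\varrho$.

By Bernstein's inequality, each of $|X_b|$ and $|Y_b|$ exceeds $t$ with conditional probability at most $2e^{-t}$, for $t\ge5$. So clipping changes these moments by $O(T^4e^{-T})=O(\eps^2)$.

Let $f$ be a quadratic form in two variables with coefficients bounded by $1$. Let $\mu_f$ and $\sigma_f^2$ be its mean and variance under the normal pair. We have shown that, for regular $b$, the variable $f(\bar X_b,\bar Y_b)$ has conditional mean $\mu_f+O(\eps^2)$ and conditional variance $\sigma_f^2+O(\eps^2)$.

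\paragraph{All bins.} Apply \eqref{eq:freedman}, with $t=k\eps^2/2$ and $B=O(T^2)$, to
\[
S=\sum_{b\text{ regular}}\big(f(\bar X_b,\bar Y_b)-E_bf(\bar X_b,\bar Y_b)\big).
\]
The last $k-k_0\le2\eps^2k$ bins contribute $O(T^2)$ each. So, if every $b\le k_0$ is regular, then outside an event of probability $2e^{-k\eps^2/2}$,
\begin{equation}\label{eq:avg}
\Big|\frac1k\sum_{b=1}^kf(\bar X_b,\bar Y_b)-\mu_f\Big|\le\sigma_f\,\eps+O(T^2\eps^2).
\end{equation}

Use \eqref{eq:avg} for $x^2$, $y^2$ and $xy-\frac\varrho2(x^2+y^2)$. The total failure probability is at most $12e^{-k\eps^2/2}$. The first two forms show that $\alpha=\|\bar X\|^2/k$ and $\beta=\|\bar Y\|^2/k$ are $1+O(\eps)$, so $\sqrt{\alpha\beta}=(\alpha+\beta)/2+O(\eps^2)$. The third form has $\mu_f=0$ and
\[
\sigma_f^2=(1+\varrho^2)-4\varrho^2+\varrho^2(1+\varrho^2)=(1-\varrho^2)^2 .
\]
Therefore
\[
|\hat\varrho-\varrho|=\frac{\big|\langle\bar X,\bar Y\rangle/k-\varrho\sqrt{\alpha\beta}\big|}{\sqrt{\alpha\beta}}\le(1-\varrho^2)\eps+O(T^2\eps^2).
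\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Scale $u$ and $v$ to unit norm. It suffices to obtain error $O(\eps)$ for $\eps\le\eps_0$, and then rescale $\eps$. Let $\ell=\lceil\log_2(1/\eps)\rceil$. For a threshold $a_0>0$, define the level of a real number $a$ as
\[
q(a)=\min\{q\in\{0,1,\dots\}:|a|\le2^qa_0\}.
\]
If $q(a)\ge1$, then $4^{q(a)}\le4a^2/a_0^2$. If $q(a)>q(a')+\ell$, then $|a'|\le\eps|a|$. It follows that
\begin{equation}\label{eq:far}
\sum_{i:\,|q(u_i)-q(v_i)|>\ell}|u_iv_i|\le\eps\sum_i(u_i^2+v_i^2)=2\eps .
\end{equation}

\paragraph{Part (a).} Take $a_0=16^{-\ell}\nu$, with $\nu=\eps^3/\sqrt k$. On the pieces of one coordinate we define orthonormal vectors $g_q$, $q\ge-2\ell$. For $q>2\ell$, let $g_q$ be the flat unit vector on $4^{q-2\ell}$ pieces of its own. Let $g_{-2\ell},\dots,g_{2\ell}$ be an orthonormal basis on $4\ell+1$ further pieces, called \emph{low}. Rotate this basis so that $\sum_{|q|\le\ell}g_q$ and $\sum_{|q|\le2\ell}g_q$ are supported on two pieces. Form unit vectors $U$ and $V$ by the replacements
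\[
u_i\mapsto\frac{u_i}{\sqrt{2\ell+1}}\sum_{|q-q(u_i)|\le\ell}g_q,\qquad
v_i\mapsto\frac{v_i}{\sqrt{4\ell+1}}\sum_{|q-q(v_i)|\le2\ell}g_q .
\]
A value $a$ uses low pieces only if $q(a)\le4\ell$, and then $|a|\le\nu$. Its pieces at a level $q>2\ell$ have size at most $2^{q(a)-q+2\ell}a_0\le\nu$. A value of level $0$ has at most two pieces, and any other value has $O(\ell a^2/a_0^2)$. So $U$ has at most $2\|u\|_0+\eps^{-O(1)}k$ pieces, and similarly for $V$.

Put $\lambda=\sqrt{(2\ell+1)/(4\ell+1)}\ge1/\sqrt2$. Coordinate $i$ contributes exactly $\lambda u_iv_i$ to $\langle U,V\rangle$ if $|q(u_i)-q(v_i)|\le\ell$. Otherwise it contributes a number between $0$ and $\lambda u_iv_i$. By \eqref{eq:far}, $\langle U,V\rangle=\lambda(\rho\pm2\eps)$. Apply the last three steps of OSORP to $U$ and $V$, divide one output by $\lambda$, and use Lemma~\ref{lem:flat}.

\paragraph{Part (b).} Take $a_0=1/\sqrt k$. Let $g_{i,q}$, for $i\in[D]$ and $q\ge0$, be flat unit vectors on disjoint sets of $4^q$ pieces. Put $g_{i,q}=0$ for $q<0$. Define the narrow and the wide split of $u$ by
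\[
u^{\rm n}=\sum_iu_i\,g_{i,q(u_i)},\qquad
u^{\rm w}=\sum_iu_i\Big(\tfrac12g_{i,q(u_i)}+\sum_{t=1}^{\ell}g_{i,q(u_i)-t}\Big).
\]
Both have $O(\|u\|_0+k)$ pieces. By \eqref{eq:far},
\begin{equation}\label{eq:cross}
\langle u^{\rm w},v^{\rm n}\rangle+\langle u^{\rm n},v^{\rm w}\rangle=\rho\pm2\eps .
\end{equation}

We estimate the first term. Write $U=u^{\rm w}$ and $V=v^{\rm n}$, so that $\|U\|^2\le2\ell$, $\|V\|=1$ and $\|V\|_\infty\le a_0$. Hash the pieces uniformly to $[2k]$ with random signs, and keep only bins $1,\dots,k$. Let $X_b$ and $Y_b$ be the unscaled bin sums of $U$ and $V$. Clip $X_b$ at $T_1=\ell^2a_0/\eps$ and $Y_b$ at $T_2=6\ell a_0$.

Reveal the bins in order, as in Appendix~\ref{app:flat}. A remaining piece falls in bin $b\le k$ with probability $p_b=1/(2k-b+1)\le1/k$. So always $E_bX_b^2\le2\ell/k$ and $E_bY_b^2\le1/k$. By Bernstein's inequality, $|Y_b|>ta_0$ has conditional probability at most $2e^{-t}$ for $t\ge6$. Integration gives $E_b(Y_b-\bar Y_b)^2\le4e^{-6\ell}/k$. Since also $|X_b-\bar X_b|\le X_b^2/T_1$,
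\[
|E_b(X_bY_b-\bar X_b\bar Y_b)|\le E_b|X_b||Y_b-\bar Y_b|+T_2\,E_b|X_b-\bar X_b|
\le\frac{2\sqrt{2\ell}\,e^{-3\ell}+12\eps}{k}=O\Big(\frac\eps k\Big).
\]
Next,
\[
\sum_{b\le k}E_bX_bY_b=\sum_jU_jV_jH_j,\qquad H_j=\sum_{b\le\min(h(j),k)}p_b .
\]
The $H_j$ are independent, lie in $[0,1]$, and have mean $1/2$. Since $\sum_jU_j^2V_j^2\le2\ell/k$, Hoeffding's inequality shows that this sum is $\frac12\langle U,V\rangle\pm\eps$, except with probability $2e^{-k\eps^2/\ell}$.

Finally, the martingale $\sum_{b\le k}(\bar X_b\bar Y_b-E_b\bar X_b\bar Y_b)$ has increments at most $2T_1T_2=12\ell^3/(\eps k)$. Its total conditional variance is at most $2\ell T_2^2=72\ell^3/k$. By \eqref{eq:freedman} it is $O(\eps)$, except with probability $2e^{-k\eps^2/\ell^3}$.

Thus $2\langle\bar X,\bar Y\rangle=\langle U,V\rangle+O(\eps)$, except with probability $4e^{-k\eps^2/\ell^3}$. The second term of \eqref{eq:cross} is symmetric. Let $F(u)\in\R^{2k}$ be $\sqrt2$ times the concatenation of the clipped sketches of $u^{\rm w}$ and $u^{\rm n}$. Let $G(u)$ be the same vector with its two halves exchanged. Taking $k=\lceil\eps^{-2}\ell^3\ln(8/\delta)\rceil$ completes the proof. \hfill$\square$

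\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first show that $F$ is nearly linear on a random $z$-sparse vector. This is the random-sign argument from the theory of quasi-linear maps \citep{kalton1978}. Near-linearity then forces the label of $i$ to reveal much of $F(e_i)$.

Let $G(u)=\frac12(F(u)-F(-u))$. This map is odd, $\|G(u)\|\le1$, and
\[
E\,|\langle G(u),G(v)\rangle-\langle u,v\rangle|\le\eps+2\delta\le3\eps .
\]
For orthogonal unit vectors $x,y$, expanding the square therefore gives
\begin{equation}\label{eq:add}
E\,\Big\|G\Big(\frac{x+y}{\sqrt2}\Big)-\frac{G(x)+G(y)}{\sqrt2}\Big\|^2\le(1+\sqrt2)^2\cdot3\eps\le18\eps .
\end{equation}

Take $z$ consecutive blocks of $n=\lceil1/\delta\rceil$ coordinates. Choose $i_t$ uniformly in block $t$, and choose uniform signs $\sigma_t$, all independent of each other and of $F$. For a dyadic interval $I\subseteq[z]$, put $u_I=|I|^{-1/2}\sum_{t\in I}\sigma_te_{i_t}$, and let $u=u_{[z]}$. If $I$ has halves $I'$ and $I''$, put $\Delta_I=G(u_I)-(G(u_{I'})+G(u_{I''}))/\sqrt2$. Then
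\[
G(u)-\frac1{\sqrt z}\sum_t\sigma_tG(e_{i_t})=\sum_{|I|\ge2}\sqrt{|I|/z}\;\Delta_I .
\]
Flipping all signs in $I$ negates $\Delta_I$ and does not affect the other intervals of the same length. So terms of the same length are orthogonal in $L^2$. There are $m$ lengths, and by \eqref{eq:add} the right side has $L^2$ norm at most $m\sqrt{18\eps}\le1/4$.

Now take the conditional expectation given the randomness of $F$, the signs, and the labels $\chi(i_t)$. This leaves $G(u)$ unchanged. It replaces $G(e_{i_t})$ by $g_t$, the average of $G(e_i)$ over those $i$ in block $t$ that have label $\chi(i_t)$. The $L^2$ norm of $G(u)$ is at least $\sqrt{1-3\eps}\ge3/4$. Hence
\begin{equation}\label{eq:big}
\frac1z\sum_tE\|g_t\|^2=E\,\Big\|\frac1{\sqrt z}\sum_t\sigma_tg_t\Big\|^2\ge\frac14 .
\end{equation}

On the other hand, summing over the label classes $J$ of block $t$,
\[
E\|g_t\|^2=E\sum_J\frac1{n|J|}\sum_{i,i'\in J}\langle G(e_i),G(e_{i'})\rangle .
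\]
Classes with $|J|<n/(10\Lambda)$ contribute at most $1/10$. Pairs with inner product at most $\eps$ contribute at most $\eps$. Each remaining pair contributes at most $10\Lambda/n^2$, and the expected number of such pairs is at most $n+4\delta n^2\le5\delta n^2$. With \eqref{eq:big} this gives $\frac14\le\frac1{10}+\frac1{20}+50\delta\Lambda$, so $\Lambda\ge1/(500\delta)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:compact}}\label{app:compact}

Say that a map has \emph{distortion} $\eps$ if it multiplies every distance by a factor $1\pm\eps$. Let $\Sigma_z$ be the set of $z$-sparse vectors in $\R^D$. Throughout, $W$ is an integer larger than an absolute constant, and $\eta=\pi/(2\ln W)$. In particular, $W^{-1/4}=O(\eta^3)$.

We first place most coordinates of a $z$-sparse vector in a short table. We then repeat this on the remaining coordinates. Finally, we remove the need to know $z$.

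\subsection{One Round}

\begin{lemma}\label{lem:round}
For $1\le z\le D$ there are $m=O(W^{12}z\log D)$ and maps $H:\Sigma_z\to\R^m$ and $Q:\Sigma_z\to\R^D$, computable in time $O(m)$, such that $\|Q(u)\|_0\le W^{-4}\|u\|_0$ and $u\mapsto(H(u),Q(u))$ has distortion $O(\eta^2)$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:round}:} Put $\xi=W^{-6}/2$ and $s=\lceil\xi^{-1}\ln(3D)\rceil$. Give each $i\in[D]$ a set $\Gamma(i)$ of $s$ bins, one in each of $s$ tables of size $\lceil2e^2z/\xi\rceil$, so that
\[
\Big|\bigcup_{i\in S}\Gamma(i)\Big|\ge(1-\xi)s|S|\qquad\text{whenever }|S|\le2z .
\]
For a random choice, a given $S$ fails with probability at most $e^{-\xi s|S|}\le(3D)^{-|S|}$, by the Chernoff bound. So a good choice exists, and we fix one.

A bin that meets $n\ge2$ members of $S$ lowers the size of the union by $n-1\ge n/2$. Thus the following holds for $|S|\le2z$:
\begin{equation}\label{eq:shared}
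\text{on average, a member of $S$ shares at most $W^{-6}s$ of its bins with other members.}
\end{equation}

\paragraph{The maps.} For a nonnegative vector $x$ and $b\in\Gamma(i)$, let $x_{i,b}$ be the largest $x_j$ with $j\ne i$ and $b\in\Gamma(j)$, or $0$ if there is none. For $a\ne0$, define the \emph{crowding}
\[
c_i(a,x)=\frac1s\sum_{b\in\Gamma(i)}\min\Big(1,\frac{x_{i,b}}{|a|}\Big).
\]
Let $\theta_i(a,x)$ be $\eta\ln(W^2c_i(a,x))$, truncated to $[0,\pi/2]$. It equals $0$ for crowding at most $W^{-2}$, and $\pi/2$ for crowding at least $W^{-1}$. As a function of the crowding it is $\eta W^2$-Lipschitz. Put
\[
Z_i(a,x)=a\big(\cos\theta_i(a,x),\ \sin\theta_i(a,x)\big),\qquad Z_i(0,x)=0 .
\]
For $y\in\R^D$ and a bin $b$, put
\[
\Pool(y)_b=\frac1{\sqrt s}\Big(\max\big(\{0\}\cup\{y_i:b\in\Gamma(i)\}\big)+\min\big(\{0\}\cup\{y_i:b\in\Gamma(i)\}\big)\Big).
\]
The map $\Pool$ is $2$-Lipschitz, because every $i$ has $s$ bins. With $|u|$ taken coordinatewise, define
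\[
(P_i(u),Q_i(u))=Z_i(u_i,|u|),\qquad H(u)=\Pool(P(u)).
\]
Keeping the two largest magnitudes in each bin gives time $O(sz+m)=O(m)$. If $Q_i(u)\ne0$, then $i$ shares more than $W^{-2}s$ bins with the rest of the support of $u$. So \eqref{eq:shared} gives $\|Q(u)\|_0\le W^{-4}\|u\|_0$.

It remains to bound the distortion. Fix $u,v\in\Sigma_z$, and set
\[
\Delta=\|u-v\|,\qquad w=\max(|u|,|v|),\qquad(y_i,q_i)=Z_i(u_i,w),\qquad(y_i',q_i')=Z_i(v_i,w).
\]
The vectors $(y,q)$ and $(y',q')$ measure the crowding of $u$ and $v$ against the same $2z$-sparse vector $w$.

\paragraph{Step 1: using $w$ changes little.} Write $x=|u|$. Then
\[
\|Z_i(u_i,w)-Z_i(u_i,x)\|\le\frac{\eta W^2}{s}\sum_{b\in\Gamma(i)}\big(\min(x_i,w_{i,b})-\min(x_i,x_{i,b})\big).
\]
A term is positive only if $x_i>x_{i,b}$. So each bin $b$ has a positive term for at most one index $i(b)$. For such a bin, choose $j(b)\ne i(b)$ in the bin with $w_{j(b)}=w_{i(b),b}>0$. The term is at most $w_{j(b)}-x_{j(b)}$. The right side is therefore at most $\eta W^2(M(w-x))_i$, where
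\[
M_{ij}=\frac1s\,\#\{b:\ i(b)=i,\ j(b)=j\}.
\]
All row and column sums of $M$ are at most $1$.

Use \eqref{eq:shared} repeatedly, choosing the last element first, to order the support of $w$ so that each index shares at most $W^{-6}s$ bins with earlier ones. The part of $M$ in which $j$ precedes $i$ has row sums at most $W^{-6}$. The other part has column sums at most $W^{-6}$. By the Schur test, each part has operator norm at most $W^{-3}$. Since $\|w-x\|\le\Delta$,
\begin{equation}\label{eq:freeze}
\|(P(u),Q(u))-(y,q)\|\le2\eta W^{-1}\Delta .
\end{equation}
The same bound holds for $v$ and $(y',q')$.

\paragraph{Step 2: the rotation is almost isometric.} As $|a|$ grows, $c_i(a,w)$ does not increase and $|a|c_i(a,w)$ does not decrease. Hence $|\theta_i(a,w)-\theta_i(a',w)|\le\eta\big|\ln|a/a'|\big|$. Applying \eqref{eq:spiral} in each coordinate gives
\begin{equation}\label{eq:rot}
\|y-y'\|^2+\|q-q'\|^2=(1\pm\eta^2)\Delta^2 .
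\end{equation}

\paragraph{Step 3: pooling loses little.} Say that $i$ \emph{owns} $b\in\Gamma(i)$ if $w_i>0$ and $w_{i,b}\le W^{-1/2}w_i$. A bin has at most one owner. If $y_i\ne y_i'$, then one of the two is nonzero, so $c_i(w_i,w)<1/W$. Such an $i$ therefore owns all but at most $W^{-1/2}s$ of its bins.

Let $d_b$ be the change in $\Pool(y')_b$ when only the owner's entry is changed from $y_i'$ to $y_i$. Put $d_b=0$ if $b$ has no owner. Changing the other entries afterwards shows that
\begin{equation}\label{eq:guests}
\|\Pool(y)-\Pool(y')-d\|^2\le\frac4s\sum_j\ \sum_{b\in\Gamma(j)\text{ not owned by }j}(y_j-y_j')^2\le4W^{-1/2}\|y-y'\|^2 .
\end{equation}

Suppose that $i$ owns $b$, and put $g=W^{-1/2}w_i$. The other entries of $y'$ in this bin have magnitude at most $g$. So, as a function of the owner's entry, $\sqrt s\,\Pool_b$ is constant on a subinterval of $[-g,g]$ and has slope $1$ elsewhere. In particular, $\|d\|\le\|y-y'\|$.

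For a lower bound, assume by symmetry that $|u_i|=w_i$, and let $\beta=\cos\theta_i(u_i,w)$. There are two cases.
\begin{itemize}
\item If $\beta\le\eta$, then $|y_i-y_i'|\le\beta|u_i-v_i|+\eta|v_i|\ln|u_i/v_i|\le2\eta|u_i-v_i|$. (The logarithmic term is $0$ when $v_i=0$.)
\item If $\beta>\eta$, then $|y_i|>\eta w_i\ge2g$. The interval between $y_i$ and $y_i'$ either misses $[-g,g]$ or has length at least $\eta w_i/2$. In both situations, $\sqrt s\,|d_b|\ge(1-4W^{-1/2}/\eta)|y_i-y_i'|$.
\end{itemize}
Summing over the indices in the second case and the bins they own gives
\[
\|d\|^2\ge(1-W^{-1/2})(1-4W^{-1/2}/\eta)^2\big(\|y-y'\|^2-4\eta^2\Delta^2\big).
\]
Together with \eqref{eq:rot} and \eqref{eq:guests}, this yields
\[
\|\Pool(y)-\Pool(y')\|^2+\|q-q'\|^2=(1+O(\eta^2))\Delta^2 .
\]
The lemma now follows from \eqref{eq:freeze}, since $\Pool$ is $2$-Lipschitz. \hfill$\square$

\subsection{All Rounds}

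Let $z_1=z$ and $z_{r+1}=\lfloor z_rW^{-4r}\rfloor$. While $z_r\ge1$, let $(H_r,Q_r)$ be given by Lemma~\ref{lem:round} with parameters $z_r$ and $W^r$. For $u\in\Sigma_z$, put $u^{(1)}=u$ and $u^{(r+1)}=Q_r(u^{(r)})\in\Sigma_{z_{r+1}}$. The last remainder is zero. Define
\[
\mathcal E_z(u)=\big(H_1(u^{(1)}),H_2(u^{(2)}),\dots\big).
\]
Round $r$ has distortion $O(\eta^2/r^2)$. These bounds are summable, so $\mathcal E_z$ has distortion $O(\eta^2)$ on $\Sigma_z$. Since $z_r\le zW^{-2r(r-1)}$, its length and its running time are at most
\[
O(z\log D)\sum_{r\ge1}W^{12r-2r(r-1)}=O(W^{24}z\log D).
\]

\subsection{Unknown Sparsity}

We distribute the coordinates among tables of increasing size according to a smoothed rank. Maps built from the logarithm of the rank appear in \citet{kalton1988}. For $u_i\ne0$, let
\[
n_i(u)=\sum_j\min(1,u_j^2/u_i^2).
\]
Then $1\le n_i(u)\le\|u\|_0$. At most $t$ indices have $n_i(u)\le t$, as one sees by considering the one of smallest magnitude. With $\psi$ as in \eqref{eq:psi}, define $R(u)=(R_0(u),R_1(u),\dots)$ by
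\[
R_q(u)_i=u_i\,\psi_q(n_i(u)),
\]
and let $R_q(u)_i=0$ when $u_i=0$. The vector $R_q(u)$ has at most $\zeta_q=\min(D,W^{q+1})$ nonzeros. It vanishes unless $W^{q-1}<\|u\|_0$.

We claim that $R$ has distortion $O(\eta^2)$. By the identity in \eqref{eq:spiral},
\[
\|R(u)-R(v)\|^2-\|u-v\|^2=\sum_{i:\,u_iv_i\ne0}u_iv_i\,\|\psi(n_i(u))-\psi(n_i(v))\|^2 .
\]
The absolute value of the right side is at most its value at the pair $|u|,|v|$, and $\||u|-|v|\|\le\|u-v\|$. So it suffices to show that $R$ is $\sqrt{1+36\eta^2}$-Lipschitz on nonnegative vectors.

The map $R$ is continuous. Let $x$ move along a segment of nonnegative vectors, with velocity $\dot x$. Cut the segment into finitely many parts, inside each of which the support and the order of the coordinates are fixed, say $x_1\ge x_2\ge\dots>0$. There $n_i=i+x_i^{-2}\sum_{j>i}x_j^2$, and so $x_i^2n_i\ge\sum_{j\ge i}x_j^2$. Differentiation gives
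\[
x_i\frac{|\dot n_i|}{n_i}\le2|\dot x_i|+2x_i\,\frac{\sum_{j\ge i}x_j|\dot x_j|}{\sum_{j\ge i}x_j^2}.
\]
The weighted Hardy inequality \citep{copson1928} states that, for finite sequences $\lambda_i>0$ and $a_i\ge0$,
\[
\sum_i\lambda_i\Big(\frac{\sum_{j\ge i}\lambda_ja_j}{\sum_{j\ge i}\lambda_j}\Big)^2\le4\sum_i\lambda_ia_i^2 .
\]
With $\lambda_i=x_i^2$ and $a_i=|\dot x_i|/x_i$, it shows that the vector $(x_i\dot n_i/n_i)_i$ has norm at most $6\|\dot x\|$. The unit vector $\psi$ is orthogonal to its derivative. Hence, almost everywhere on the segment,
\[
\|\dot R\|^2\le\|\dot x\|^2+\eta^2\sum_i(x_i\dot n_i/n_i)^2\le(1+36\eta^2)\|\dot x\|^2 .
\]
Integrating proves the claim.

Finally, let $\mathcal C(u)$ be the concatenation of the blocks $\mathcal E_{\zeta_q}(R_q(u))$, in increasing order of $q$, over all $q\ge0$ with $W^{q-1}<D$. This map has distortion $O(\eta^2)$ on all of $\R^D$. Since $\mathcal E_z(0)=0$, only the blocks with $W^{q+1}<W^2\|u\|_0$ can be nonzero. They form a prefix of length $O(W^{26}\|u\|_0\log D)$, and they are computed in time of the same order. The numbers $n_i(u)$ require one sort and one pass of partial sums. Choosing $W=\lceil e^{C/\sqrt\eps}\rceil$ completes the proof of Theorem~\ref{thm:compact}. \hfill$\square$

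\end{document}
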